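\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zp}{Z_\delta^{\mathrm{plug}}}
\newcommand{\Zl}{Z_\delta^{\mathrm{lift}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Lifted Penalty Approach for Differentiating Degenerate\\ Quadratic Programs at Every Parameter Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dXPP layer of Linghu, Liu and Deng differentiates a quadratic program (QP) with one positive definite linear solve. Its output is known to converge to the true Jacobian when the Hessian is positive definite, the active constraints are linearly independent, and complementarity is strict. We show that without linear independence the limit can be wrong for every choice of multiplier, and we give a repair. The repaired backward pass applies the same penalty formula to a lifted QP built from one random direction. It needs only a unique solution, locally bounded primal--dual solutions (Slater's condition suffices), and twice differentiable constraint data. At every parameter where the solution is differentiable, it almost surely returns the Jacobian up to $O(\delta)$, where $\delta$ is the smoothing parameter. For strictly convex QPs it converges to an element of the Clarke Jacobian wherever the solution is locally Lipschitz. It uses two extra solver calls, whatever the number of parameters. Examples show that neither uniqueness nor boundedness can be dropped, and that second derivatives are needed. We also characterize when the original dXPP formula is already correct.
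\end{abstract}

\section{Introduction}

An optimization layer lets a learning model output the solution of a constrained problem. Training the model requires the derivative of that solution with respect to the parameters of the problem \cite{optnet,cvxpylayers}. The layers studied here are convex quadratic programs,
\begin{equation}\label{eq:qp}
z^\star(\theta)\in\argmin_{z\in\R^n}\ \tfrac12 z^\top P(\theta)z+q(\theta)^\top z
\quad\text{s.t.}\quad A(\theta)z=b(\theta),\quad C(\theta)z\le d(\theta).
\end{equation}
Throughout, the data are differentiable on an open set $\Theta\subset\R^s$, and $P(\theta)$ is symmetric positive \emph{semi}definite. If there are several solutions, $z^\star$ denotes any selection.

Linghu, Liu and Deng \cite{dxpp} proposed dXPP, which solves \eqref{eq:qp} with a black-box solver and obtains a sensitivity $\Zp$ from a smoothed exact penalty. Their main result (Theorem~3.5 there) is that $\Zp\to\partial_\theta z^\star$ as $\delta\to0$ under three hypotheses: $P\succ0$, the linear independence constraint qualification (LICQ), and strict complementarity.

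Ordinary models violate these hypotheses. LICQ fails at every vertex of $\{0\le z\le1,\ \mathbf 1^\top z=1\}$, and auxiliary variables for $\ell_1$ terms make $P$ singular. The penalty system often stays invertible in such cases, but its solution need not be the derivative. In Section~\ref{sec:ex1}, $P=I$, Slater's condition holds and $z^\star$ is constant, yet $\|\Zp\|_2\ge1$ for every $\delta$ and every multiplier. The failure occurs where several constraints coincide, as they can at a symmetric initialization. A guarantee for almost every $\theta$ says nothing about such a point, so we seek one that holds at each given $\theta$.

We prove the following.
\begin{enumerate}
\item A lifted penalty pass recovers $\partial_\theta z^\star$ with error $O(\delta)$, almost surely, at every point of differentiability where the solution is unique and Slater's condition holds. A weaker boundedness condition is enough. No rank or complementarity condition is used, and $P$ may be singular. If $P\succ0$, the pass also returns a Clarke Jacobian element at Lipschitz kinks (Theorem~\ref{thm:main}).
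\item The unchanged dXPP formula is correct at every point of differentiability where the solution is unique and the active constraint matrix has locally constant rank. This contains the theorem of \cite{dxpp}. We also give a necessary and sufficient condition, and show that no first-order rule can guarantee less than half the error of dXPP (Theorem~\ref{thm:plug}).
\item The lifted pass uses second derivatives of the constraint data, and this is unavoidable. If uniqueness or boundedness is dropped, even derivatives of all orders do not determine the Jacobian (Section~\ref{sec:ex3}).
\end{enumerate}

\section{Related Work}

\paragraph{Differentiable Optimization}
OptNet \cite{optnet} and dQP \cite{dqp} differentiate the Karush--Kuhn--Tucker (KKT) system, which Fiacco's theorem \cite{fiacco} justifies under LICQ and strict complementarity. The conic extension dOPT \cite{dopt} assumes the analogous conditions. Zuliani, Balta and Lygeros \cite{zuliani} define a regularized derivative under a constant rank condition, and prove that it is the true Jacobian under Fiacco's hypotheses. Solla and Royset \cite{solla} prove convergence of regularized Jacobians under conditions that force a unique multiplier. Conservative Jacobians \cite{bolte} allow kinks under an invertibility condition, but their elements may differ from the derivative at a given point.

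\paragraph{Sensitivity Analysis with Nonunique Multipliers}
The min--max formula for directional derivatives in Section~\ref{sec:lift} is due to Shapiro \cite{shapiro}; see also \cite{dempe,bonnans}. Used directly, it costs one optimization problem per column of the Jacobian. Ralph and Dempe \cite{ralph} reduce it to a QP under a constant rank condition. The closest work to ours is that of Stechlinski, Khan and Barton \cite{skb} and Stechlinski, J\"aschke and Barton \cite{sjb}. They compute generalized Jacobians by lexicographic differentiation, and \cite{sjb} does so by treating the directional QP as a parametric problem in its own right. Their regularity conditions imply constant rank, and they solve a sequence of subproblems, one per direction. Kakade and Lee \cite{kakade} use a single random direction to obtain Clarke subgradients of explicit programs. We borrow both ideas. What is new is a constant number of solves that gives the whole Jacobian of a QP solution with no rank condition.

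\paragraph{Penalty Methods}
The $\ell_1$ penalty is exact once its weights dominate a multiplier \cite{han}. dXPP smooths it with the softplus function studied in \cite{softplus}. Chen et al.\ \cite{lapanda} analyze the related finite-penalty bias of an augmented Lagrangian layer. We rely on the ability of a penalty system to solve a consistent but singular KKT system, because our lifted QP can be degenerate for every direction.

\section{Method}

We first show that the penalty formula is correct at almost every parameter of an arbitrarily degenerate QP. We then write the directional derivative at a fixed $\theta_0$ as the output of another QP, whose parameter is the direction. We cannot choose $\theta_0$, but we can choose the direction, so the first result applies to the second QP.

\subsection{Penalty Sensitivities for Singular KKT Systems}\label{sec:plug}

Fix $\theta_0\in\Theta$ and a solution $\bar z$ at $\theta_0$. Data and derivatives without an argument are evaluated at $\theta_0$. Let $\mathcal E$ index the equalities, let $\mathcal A$ index the inequalities active at $\bar z$, and put $J=\mathcal E\cup\mathcal A$. Stack the constraints in $J$ as $g(z,\theta)=B(\theta)z-e(\theta)$. Write $\dot B[h]$ for the derivative of $B(\cdot)$ along $h\in\R^s$, and set
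\begin{gather*}
c=P\bar z+q,\qquad G=\partial_\theta\bigl(P(\theta)\bar z+q(\theta)\bigr),\qquad g_\theta=\partial_\theta g(\bar z,\theta),\\
\mathcal Q=\{x\in\R^J:\ x_{\mathcal E}=0,\ x_{\mathcal A}\le0\},\qquad
\Lambda=\{y\in\R^J:\ c+B^\top y=0,\ y_{\mathcal A}\ge0\}.
\end{gather*}
The multiplier set $\Lambda$ is nonempty because the constraints are affine. For $y\in\Lambda$, the linearized KKT system in direction $h$ is
\begin{equation}\label{eq:lin}
Pw+B^\top\eta=-\bigl(Gh+\dot B[h]^\top y\bigr),\qquad Bw=-g_\theta h.
\end{equation}
Given a fixed positive diagonal matrix $W$, the plug-in sensitivity of \cite{dxpp} is defined by
\begin{equation}\label{eq:plug}
\bigl(P+\tfrac1\delta B^\top WB+E_\delta\bigr)\Zp h
=-\bigl(Gh+\dot B[h]^\top y+\tfrac1\delta B^\top Wg_\theta h+F_\delta h\bigr),\qquad h\in\R^s.
\end{equation}
We use it in two forms. In the \emph{standard form}, $\bar z$ is the only solution at $\theta_0$, $E_\delta\succeq0$, and $\|E_\delta\|+\|F_\delta\|=O(\delta)$. In the \emph{ridge form}, $\bar z$ is any solution, $E_\delta=\delta I$, and $F_\delta=0$.

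\begin{remark}
The standard form covers the pruned version of dXPP, where $E_\delta=0$ and $F_\delta=0$. It also covers the unpruned version when $P\succ0$ and the penalty weights are positive and exact. There $E_\delta$ and $F_\delta$ contain softplus derivatives of the inactive constraints, evaluated at $\bar z$ and at the smoothed minimizer. Smoothing changes the strongly convex exact penalty uniformly by $O(\delta)$, so that minimizer tends to $\bar z$ and both terms are exponentially small.
\end{remark}

The next result shows that consistency of \eqref{eq:lin} can replace its invertibility. It is proved in Appendix~\ref{app:alg}.

\begin{proposition}\label{prop:alg}
Let $N=\ker P\cap\ker B$. In both forms the matrix in \eqref{eq:plug} is positive definite, and in the standard form $N=\{0\}$. If $(w,\eta)$ solves \eqref{eq:lin}, then $\Zp h=\Pi_{N^\perp}w+O(\delta)$, where $\Pi$ denotes orthogonal projection.
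\end{proposition}

We will need almost-everywhere correctness when only part of the solution is unique. Appendix~\ref{app:generic} proves it in the following form.

\begin{proposition}\label{prop:generic}
Let $M$ be a fixed matrix. Suppose that, for each $\theta\in\Theta$, problem \eqref{eq:qp} is solvable and $Mz$ has the same value $x(\theta)$ for all solutions $z$. Then there is a Lebesgue null set $\mathcal N$ with the following property. If $\theta_0\notin\mathcal N$ and $x$ is differentiable at $\theta_0$, then $M\Zp=\partial_\theta x(\theta_0)+O(\delta)$ for every primal--dual solution $(\bar z,y)$.
\end{proposition}

\subsection{Lifted Reformulation of the Directional Derivative}\label{sec:lift}

Our assumptions at the given point $\theta_0$ are these.
\begin{enumerate}
\item[(A1)] Problem \eqref{eq:qp} has a unique solution $\bar z$ at $\theta_0$.
\item[(A2)] For some $R$, every $\theta$ near $\theta_0$ admits a primal--dual solution of norm at most $R$.
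\item[(A3)] The map $\theta\mapsto g(\bar z,\theta)$ is twice differentiable at $\theta_0$, with second derivative $g_{\theta\theta}$.
\end{enumerate}
For a feasible problem with $P\succ0$, (A1) is automatic and (A2) says that one choice of $\ell_1$ penalty weights is exact on a neighborhood of $\theta_0$. Two well-known sufficient conditions follow, with a proof in Appendix~\ref{app:bounded}. The first is implied by LICQ.

\begin{proposition}\label{prop:bounded}
Under (A1), each of the following implies (A2).
\begin{enumerate}
\item[(i)] Slater's condition: $A$ has full row rank, and $Az^\circ=b$, $Cz^\circ<d$ for some $z^\circ$.
\item[(ii)] $A$ and $C$ do not depend on $\theta$, and \eqref{eq:qp} is feasible near $\theta_0$.
\end{enumerate}
\end{proposition}

For a direction $h$, consider the dual pair of linear programs (LPs)
\begin{equation}\label{eq:lp}
\min\{c^\top w:\ Bw+g_\theta h\in\mathcal Q\},\qquad \max\{y^\top g_\theta h:\ y\in\Lambda\},
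\end{equation}
with solution sets $S(h)$ and $\Lambda(h)$. A feasible pair $(w,y)$ is optimal exactly when $y^\top(Bw+g_\theta h)=0$. Define
\[
\sigma_h(w)=\dot B[h]w+\tfrac12g_{\theta\theta}[h,h],\qquad
\varphi_h(w)=\tfrac12w^\top Pw+(Gh)^\top w+\sup_{y\in\Lambda(h)}y^\top\sigma_h(w).
\]
The following is Shapiro's formula \cite{shapiro}. Appendix~\ref{app:dir} proves it under our assumptions, which allow $\Lambda$ to be unbounded.

\begin{proposition}\label{prop:dir}
Assume (A1)--(A3). Suppose that $P\succ0$ or that $z^\star$ is differentiable at $\theta_0$. Then for every $h$ the programs \eqref{eq:lp} are solvable, and the directional derivative
\[
\omega(h)=\lim_{t\downarrow0}\frac{z^\star(\theta_0+th)-\bar z}{t}
\]
exists. It is the unique minimizer of $\varphi_h$ on $S(h)$, and $\varphi_h(\omega(h))$ is finite.
\end{proposition}

We turn this min--max problem into a QP by dualizing the supremum. Take any primal--dual solution $(\hat w,\hat y)$ of \eqref{eq:lp}, and set
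\begin{equation}\label{eq:sets}
J_1=\mathcal E\cup\{i\in\mathcal A:\ \hat y_i>0\},\qquad J_2=\{i\in J:\ (B\hat w+g_\theta h)_i=0\}.
\end{equation}
With these sets frozen, the \emph{lifted QP} with parameter $k\in\R^s$ is
\begin{equation}\label{eq:lift}
\begin{aligned}
\min_{(w,u)\in\R^{2n}}\quad&\tfrac12w^\top Pw+(Gk)^\top w+c^\top u\\
\text{s.t.}\quad&(Bw+g_\theta k)_{J_1}=0,\qquad (Bw+g_\theta k)_{J\setminus J_1}\le0,\\
&(Bu+\sigma_k(w))_{\mathcal E}=0,\qquad (Bu+\sigma_k(w))_{J_2\setminus\mathcal E}\le0.
\end{aligned}
\end{equation}
This is an instance of \eqref{eq:qp} whose data are polynomial in $k$. Its Hessian is singular, $u$ is usually not unique, and LICQ may fail for all $k$. Proposition~\ref{prop:generic} tolerates all three.

\subsection{Lifted Sensitivity and Consistency Analysis}

Solve \eqref{eq:lift} at $k=h$. Apply the ridge form of \eqref{eq:plug} to this QP, differentiating with respect to $k$. The \emph{lifted sensitivity} $\Zl\in\R^{n\times s}$ consists of the rows of the result that belong to $w$. Our main result is proved in Appendix~\ref{app:main}.

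\begin{theorem}\label{thm:main}
Let $\theta_0$ be any point satisfying (A1)--(A3), and draw $h$ from a distribution with a density on $\R^s$. The following statements hold with probability one, whichever primal--dual solutions of \eqref{eq:lp} and \eqref{eq:lift} are used. In both cases these problems are solvable.
\begin{enumerate}
\item[(a)] If $z^\star$ is differentiable at $\theta_0$, then
\[
\Zl=\partial_\theta z^\star(\theta_0)+O(\delta).
\]
\item[(b)] If $P\succ0$, then $\omega$ is differentiable at $h$, and $\Zl=\partial\omega(h)+O(\delta)$ with $\partial\omega(h)h=\omega(h)$. If moreover $z^\star$ is Lipschitz near $\theta_0$, then $\partial\omega(h)$ belongs to the Clarke Jacobian of $z^\star$ at $\theta_0$.
\end{enumerate}
\end{theorem}

Here the Clarke Jacobian is the convex hull of the limits of $\partial_\theta z^\star(\theta)$ as $\theta\to\theta_0$ through points of differentiability. The randomness lies only in $h$, and a single direction yields all $s$ columns. The constant in $O(\delta)$ may depend on $\theta_0$, $h$, the weights, and the solutions used.

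The second theorem, proved in Appendix~\ref{app:plug}, determines when lifting can be skipped. It does not use (A3). We write $\|v\|_P^2=v^\top Pv$.

\begin{theorem}\label{thm:plug}
Assume (A1), and let $z^\star$ be differentiable at $\theta_0$ with Jacobian $Z$. For each $y\in\Lambda$ there is a matrix $Z_0(y)$ with $\Zp=Z_0(y)+O(\delta)$.
\begin{enumerate}
\item[(a)] If $\rank B(\theta)$ is constant near $\theta_0$, then $Z_0(y)=Z$ for all $y\in\Lambda$.
\item[(b)] Under (A2), $Z_0(y)=Z$ for all $y\in\Lambda$ if and only if
\[
\dot B[h]^\top(y-y')\in\range B^\top\qquad\text{for all }h\in\R^s\text{ and }y,y'\in\Lambda.
\]
\item[(c)] Let $P\succ0$, $y\in\Lambda$ and $\|h\|=1$. One can change $q,b,d$, keeping their values and first derivatives at $\theta_0$, so that the QP stays feasible near $\theta_0$ and its solution has a directional derivative $\tilde w$ along $h$ with
\[
\|Z_0(y)h-Zh\|_P\le\|\tilde w-Zh\|_P.
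\]
\end{enumerate}
\end{theorem}

The hypotheses of \cite{dxpp} give (A1), differentiability and full row rank, so their theorem is a special case of (a). Part (a) also applies whenever $A$ and $C$ are constant, however redundant the constraints are.

A backward pass that reads only the values and first derivatives of the data at $\theta_0$ cannot tell the two problems in (c) apart. On one of them, its estimate of the directional derivative has at least half the limiting error of dXPP. In particular, dXPP is exact whenever this first-order information determines the directional derivatives.

\subsection{Computational Cost}

\begin{algorithm}[h]
\caption{Lifted penalty differentiation}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} parameter $\theta_0$, smoothing strength $\delta>0$, upstream gradient $r\in\R^n$
\STATE {\bfseries Output:} $\bar z$ and $(\Zl)^\top r$
\STATE {\bfseries Forward pass:}
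\STATE Obtain $\bar z$ and its active set from a black-box solver
\STATE {\bfseries Backward pass:}
\STATE Draw a standard Gaussian $h$, solve \eqref{eq:lp}, and form the sets \eqref{eq:sets}
\STATE Obtain a primal--dual solution of \eqref{eq:lift} at $k=h$ from the black-box solver
\STATE Write the ridge form of \eqref{eq:plug} for this QP as $\hat H\hat Z=-\hat R$
\STATE Solve $\hat H\lambda=(r,0)$ and return $-\hat R^\top\lambda$
\end{algorithmic}
\end{algorithm}

\paragraph{A constant number of solves}
The backward pass of Algorithm~\ref{alg} solves one LP in $n$ variables, one QP with $2n$ variables and at most $2|J|$ constraints, and one positive definite system of order $2n$. The nonzero blocks of the lifted matrices are submatrices of $P$, $B$ and $\dot B[h]$. The solver need not return vertex or strictly complementary solutions.

\paragraph{Use as a layer}
The matrix $\hat R$ is never formed. Building \eqref{eq:lift} takes the first and second derivatives of the data along $h$. Evaluating $\hat R^\top\lambda$ takes a vector--Jacobian product of the data and a Hessian--vector product of a weighted sum of constraints. The number of automatic differentiation sweeps is therefore independent of $s$.

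\section{Examples}

All examples are analytic computations at $\theta_0=0$.

\subsection{Gradient Accuracy Without a Rank Condition}\label{sec:ex1}

Let $U_1=-U_3=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, $U_2=-U_4=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $D_i=I+2U_i$. For $\theta\in\R^2$, consider
\[
\min_{x\in\R^2,\ \zeta\in\R}\ \tfrac12\|x\|^2+\tfrac12(\zeta-1)^2
\quad\text{s.t.}\quad \zeta+(D_i\theta)^\top x\le0,\quad i=1,\dots,4.
\]
Slater's condition holds. The vectors $U_1\theta$ and $U_2\theta$ are orthogonal and have length $\|\theta\|$. So the points $D_i\theta$ are the vertices of a square with center $\theta$ and inradius $\sqrt2\|\theta\|$, and some convex combination of them vanishes. Its coefficients are KKT multipliers for $(x,\zeta)=0$. Hence $z^\star\equiv0$.

At $\theta_0=0$, the set $\Lambda$ is the probability simplex. There are no inactive constraints, and the $x$-block of the dXPP sensitivity is $-\sum_iy_iD_i$. Its trace is $-2$, so its spectral norm is at least $1$ for every $y\in\Lambda$ and every $\delta$. Every solution of \eqref{eq:lin} has the same wrong $x$-block, so a pseudoinverse does not help. By Theorem~\ref{thm:main}(a), $\Zl=O(\delta)$ almost surely.

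\subsection{Behavior at a Kink}

Project $(\theta,-\theta)$ onto $\R^2_+$, so that $z^\star(\theta)=(\max\{\theta,0\},\max\{-\theta,0\})$. Both bounds are active at $0$, and $\Zp\to(0,0)$. The loss $z_1^\star-z_2^\star=\theta$ thus receives gradient $0$, although LICQ holds. The lifted limit is $(1,0)$ for $h>0$ and $(0,-1)$ for $h<0$. Both give the correct gradient $1$.

\subsection{Necessity of the Assumptions}\label{sec:ex3}

Let $a\in(-1,1)$, and consider
\[
\min\ \tfrac12z_1^2+\tfrac12(z_2-1)^2\quad\text{s.t.}\quad z_2\pm\theta(z_1-a\theta)\le0.
\]
Assumptions (A1)--(A3) hold. The solution is $(a\theta,0)$, with multipliers $(1\mp a)/2$. The data and their first derivatives at $0$ do not depend on $a$. So no first-order backward pass can satisfy Theorem~\ref{thm:main}(a).

Now let $\epsilon(\theta)=e^{-1/\theta^2}$ with $\epsilon(0)=0$, and consider
\[
\min\{\tfrac12z^2:\ \epsilon(\theta)(z-a\theta)=0\},\qquad
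\min\{\tfrac12\epsilon(\theta)(z-a\theta)^2:\ -1\le z\le1\}.
\]
Near $0$, the only continuous solution map of either problem is $a\theta$. No derivative of the data at $0$, of any order, depends on $a$. The first problem violates only (A2), when $a\ne0$, and the second violates only (A1). So neither assumption can be dropped, for any method based on derivatives of the data at $\theta_0$.

\section{Conclusion}

Applied to a lifted QP, the penalty formula recovers the Jacobian of a degenerate QP at every point of differentiability satisfying (A1)--(A3). For strictly convex QPs it also gives a Clarke Jacobian element at Lipschitz kinks. The number of solves does not depend on the number of parameters. Like the analysis in \cite{dxpp}, ours assumes exact solutions and exact active sets, and we have not run numerical experiments. The effect of solver tolerances and the extension to conic constraints are left open.

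\section*{Impact Statement}
This is a theoretical study of gradient computation, and we foresee no societal consequences particular to it.

\appendix

\section{Proof of Proposition~\ref{prop:alg}}\label{app:alg}

\begin{proof}
If $v\in N$ and $|\varepsilon|$ is small, then $\bar z+\varepsilon v$ satisfies the KKT conditions with the same multipliers as $\bar z$. Thus
\begin{equation}\label{eq:flat}
v\in\ker P\cap\ker B\quad\Longrightarrow\quad \bar z+\varepsilon v\text{ is a solution for all small }|\varepsilon|.
\end{equation}
In particular $N=\{0\}$ if the solution is unique. The matrix $H_\delta=P+\delta^{-1}B^\top WB$ is positive semidefinite with kernel $N$, so $H_\delta+E_\delta\succ0$ in both forms. In both forms $H_\delta+E_\delta$ also preserves $N^\perp$. For $\delta\le1$ it dominates $H_1$, so its inverse on $N^\perp$ is bounded uniformly in $\delta$.

Replace $w$ by $\Pi_{N^\perp}w$, which preserves \eqref{eq:lin}. Since $B^\top WB$ maps $\range B^\top$ onto itself, there is $v\in\range B^\top\subset N^\perp$ with $B^\top WBv=B^\top\eta$. By \eqref{eq:lin},
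\[
H_\delta(w+\delta v)=-\bigl(Gh+\dot B[h]^\top y+\tfrac1\delta B^\top Wg_\theta h\bigr)+\delta Pv.
\]
Subtracting this from \eqref{eq:plug} gives
\[
(H_\delta+E_\delta)\bigl(\Zp h-w-\delta v\bigr)=-\delta Pv-F_\delta h-E_\delta(w+\delta v).
\]
The right side is $O(\delta)$ and lies in $N^\perp$. Hence $\Zp h-w=O(\delta)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

\begin{proof}
\emph{Step 1: tangent directions.} For $\theta\in T\subset\R^s$, call $h$ tangent to $T$ at $\theta$ if $(\theta_j-\theta)/t_j\to h$ for some $\theta_j\in T$ and $t_j\downarrow0$. Let $T^\flat$ be the set of $\theta\in T$ whose tangent directions do not span $\R^s$. We recall the classical argument \cite{saks} that $T^\flat$ is null.

Given $\theta\in T^\flat$, choose a rational vector $v$ outside the span of the tangent directions. There is an integer $\ell\ge1$ such that
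\[
\|\Pi_{v^\perp}(\theta'-\theta)\|\ge\|\theta'-\theta\|/\ell\qquad\text{for all }\theta'\in T\text{ with }\|\theta'-\theta\|<1/\ell,
\]
since otherwise $v$ or $-v$ would be tangent. For fixed $(v,\ell)$, split the points with this property into countably many sets of diameter less than $1/\ell$. On each set, $\Pi_{v^\perp}$ has a Lipschitz inverse. So $T^\flat$ is covered by countably many Lipschitz images of subsets of $\R^{s-1}$, and is null.

\emph{Step 2: the exceptional set.} For each index set $J\supset\mathcal E$, with corresponding rows $B(\theta)$ and $e(\theta)$, put
\[
K_J(\theta)=\begin{bmatrix}P(\theta)&B(\theta)^\top\\B(\theta)&0\end{bmatrix},\qquad
\beta_J(\theta)=\begin{bmatrix}-q(\theta)\\e(\theta)\end{bmatrix}.
\]
Let $T_{J,r}$ be the set of $\theta$ such that $\rank K_J(\theta)=r$ and some solution has exactly the constraints $J$ active. There are finitely many such sets. Define $\mathcal N=\bigcup_{J,r}T_{J,r}^\flat$.

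For $\theta\in T_{J,r}$, the system $K_J(\theta)\xi=\beta_J(\theta)$ is solved by a primal--dual solution with active set $J$. Any other solution of the system differs from this one by some $(v,\eta)\in\ker K_J(\theta)$. Then $B(\theta)v=0$ and $v^\top P(\theta)v=-v^\top B(\theta)^\top\eta=0$, so $P(\theta)v=0$. By \eqref{eq:flat} at $\theta$, we get $Mv=0$. Therefore \emph{every} solution $\xi=(z,y)$ of this linear system has $Mz=x(\theta)$, even if it violates the inequalities in the KKT conditions.

\emph{Step 3: differentiation along tangent directions.} Let $\theta_0\notin\mathcal N$, and let $\xi=(\bar z,y)$ be a primal--dual solution with active set $J$. Put $r=\rank K_J(\theta_0)$, so that $\theta_0\in T_{J,r}$. Take a tangent direction $h=\lim(\theta_j-\theta_0)/t_j$ with $\theta_j\in T_{J,r}$. Write $K_j=K_J(\theta_j)$ and $\beta_j=\beta_J(\theta_j)$, and set
\[
\xi_j=(z_j,y_j)=\xi+K_j^+(\beta_j-K_j\xi),
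\]
where $+$ denotes the pseudoinverse. By Step 2, $K_j\xi_j=\beta_j$ and $Mz_j=x(\theta_j)$. All the ranks equal $r$, so $K_j^+\to K_J(\theta_0)^+$. Differentiability of the data gives
\[
(\beta_j-K_j\xi)/t_j\to-\bigl(Gh+\dot B[h]^\top y,\ g_\theta h\bigr).
\]
Hence $(\xi_j-\xi)/t_j$ converges to some $(w,\eta)$. Dividing $K_j(\xi_j-\xi)=\beta_j-K_j\xi$ by $t_j$ shows that $(w,\eta)$ solves \eqref{eq:lin}. If $x$ is differentiable at $\theta_0$, then $Mw=\partial_\theta x(\theta_0)h$.

By \eqref{eq:flat}, $N\subset\ker M$. So Proposition~\ref{prop:alg} gives $M\Zp h=\partial_\theta x(\theta_0)h+O(\delta)$. The tangent directions contain a basis of $\R^s$, and the claim follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:bounded}}\label{app:bounded}

\begin{proof}
It suffices to show that every sequence $\theta_j\to\theta_0$ admits bounded primal--dual solutions for large $j$.

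First, there are points feasible at $\theta_j$ that tend to $\bar z$. In case (ii), this follows from Hoffman's bound: the distance to a nonempty polyhedron with a fixed constraint matrix is at most a constant times the constraint violation. In case (i), put $z^\tau=\bar z+\tau(z^\circ-\bar z)$ for $\tau\in(0,1]$. The point $z^\tau+A(\theta_j)^+(b(\theta_j)-A(\theta_j)z^\tau)$ is feasible for large $j$ and tends to $z^\tau$. Now let $\tau$ tend to $0$ slowly with $j$.

Let $z_j$ minimize the objective at $\theta_j$ over the feasible points in the closed unit ball around $\bar z$. By the previous paragraph, every limit point of $(z_j)$ is optimal at $\theta_0$. So $z_j\to\bar z$ by (A1). For large $j$, the point $z_j$ is interior to the ball, and by convexity it solves \eqref{eq:qp}.

In case (ii), Carath\'eodory's theorem gives multipliers supported on linearly independent rows. There are finitely many sets of rows and the objective gradients are bounded, so these multipliers are bounded. In case (i), an unbounded sequence of multipliers would have a normalized limit $(\nu,\mu)\ne0$ with
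\[
A^\top\nu+C^\top\mu=0,\qquad\mu\ge0,\qquad\mu^\top(C\bar z-d)=0.
\]
Taking the inner product with $z^\circ-\bar z$ gives $\mu^\top(Cz^\circ-d)=0$. So $\mu=0$, and then $\nu=0$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:dir}}\label{app:dir}

\begin{proof}
In both cases $z^\star$ is bounded near $\theta_0$. All solutions of a convex QP have the same multipliers, so (A2) provides bounded multipliers for $z^\star(\theta)$. Steps 1 and 2 below do not use (A3).

\emph{Step 1: bounded difference quotients.} Robinson \cite{robinson} proved the following. If the graph of a set-valued map $\Gamma$ is a finite union of convex polyhedra, then for each $p_0$ there is $\kappa$ such that $\Gamma(p)\subset\Gamma(p_0)+\kappa\|p-p_0\|\mathbb B$ for all $p$ near $p_0$, where $\mathbb B$ is the closed unit ball.

Let $\Gamma(q',b',d')$ be the solution set of the QP with $P,A,C$ frozen at $\theta_0$. By the KKT conditions, its graph is such a union. In the KKT conditions at $\theta$, move the terms containing $P(\theta)-P$, $A(\theta)-A$ and $C(\theta)-C$ into the vectors. The primal--dual solutions are bounded, so this shows that $z^\star(\theta)\in\Gamma(q',b',d')$ with $(q',b',d')=(q,b,d)+O(\|\theta-\theta_0\|)$. By (A1), $z^\star(\theta)-\bar z=O(\|\theta-\theta_0\|)$.

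\emph{Step 2: a variational inequality.} Let $t_j\downarrow0$, $\theta_j=\theta_0+t_jh$, $z_j=z^\star(\theta_j)$ and $w_j=(z_j-\bar z)/t_j$. Let $w$ be any limit point of $(w_j)$. For large $j$ only constraints in $J$ are active, so the bounded multipliers $y_j$ lie in $\R^J$. Pass to a subsequence on which $w_j\to w$, $y_j\to y\in\Lambda$, and the active set of $z_j$ is a fixed $J'\subset J$. Both $y_j$ and $y$ are supported on $J'$.

Since $g(z_j,\theta_j)/t_j\to Bw+g_\theta h$, this limit lies in $\mathcal Q$ and vanishes on $J'$. Thus $w\in S(h)$ and $y\in\Lambda(h)$, and the programs \eqref{eq:lp} are solvable. Subtract the stationarity conditions at $\theta_j$ and $\theta_0$, and divide by $t_j$:
\[
Pw+Gh+\dot B[h]^\top y+B^\top(y_j-y)/t_j\to0.
\]
Let $w'\in S(h)$. Then $y^\top B(w'-w)=-c^\top(w'-w)=0$. Also $y_j^\top B(w'-w)=y_j^\top(Bw'+g_\theta h)\le0$, because $Bw+g_\theta h$ vanishes on $J'$. Hence
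\begin{equation}\label{eq:vi}
\bigl(Pw+Gh+\dot B[h]^\top y\bigr)^\top(w'-w)\ge0\qquad\text{for all }w'\in S(h).
\end{equation}

\emph{Step 3: $y$ attains the supremum.} By (A3),
\[
g(z_j,\theta_j)=g(\bar z,\theta_j)+t_jB(\theta_j)w_j=t_j(Bw_j+g_\theta h)+t_j^2\sigma_h(w)+o(t_j^2).
\]
Let $y'\in\Lambda(h)$. Then $B^\top(y'-y)=0$ and $(y'-y)^\top g_\theta h=0$, so $y'-y$ annihilates the first term. Moreover $y'^\top g(z_j,\theta_j)\le0=y^\top g(z_j,\theta_j)$. It follows that $(y'-y)^\top\sigma_h(w)\le0$. So $y$ attains the supremum in $\varphi_h(w)$, which is therefore finite. Using the same $y$ to bound $\varphi_h(w')$ from below, and applying \eqref{eq:vi}, we obtain
\[
\varphi_h(w')\ge\varphi_h(w)+\tfrac12(w'-w)^\top P(w'-w)\qquad\text{for all }w'\in S(h).
\]

\emph{Step 4: uniqueness.} If $P\succ0$, then $w$ is the unique minimizer. All limit points of the bounded difference quotients then coincide, so $\omega(h)$ exists and equals $w$.

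Suppose instead that $z^\star$ is differentiable at $\theta_0$ with Jacobian $Z$, so that $w=Zh$. Each component of $\theta\mapsto g(z^\star(\theta),\theta)$ has a local maximum at $\theta_0$. Therefore
\begin{equation}\label{eq:tight}
BZ+g_\theta=0.
\end{equation}
Let $w'$ be another minimizer, and put $v=w'-Zh$. Then $Pv=0$ by Step 3, $c^\top v=0$ because both points lie in $S(h)$, and $Bv\in\mathcal Q$ by \eqref{eq:tight}. For small $\varepsilon>0$, the point $\bar z+\varepsilon v$ is feasible at $\theta_0$ and has the same objective value as $\bar z$. By (A1), $v=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Proposition~\ref{prop:dir} applies in both cases.

\emph{Step 1: the frozen index sets are valid on an open set.} The set $V=g_\theta^\top\Lambda\subset\R^s$ is a nonempty polyhedron. Every linear function attains its maximum on $V$, because \eqref{eq:lp} is always solvable. So $V$ is a polytope. For each vertex $a$, let $\Omega_a$ be the open set of $k$ for which $a$ is the only maximizer of $\langle k,\cdot\rangle$ on $V$. These sets cover $\R^s$ up to finitely many hyperplanes. On $\Omega_a$, the set $\Lambda(k)=\{y\in\Lambda:\ g_\theta^\top y=a\}$ does not depend on $k$.

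Let $h\in\Omega_a$, and let $J_1,J_2$ come from any solution $(\hat w,\hat y)$ of \eqref{eq:lp}. For every $k\in\Omega_a$ we have $\hat y\in\Lambda(k)=\Lambda(h)$. Complementary slackness with $\hat y$, and then with $\hat w$, gives
\begin{align*}
S(k)&=\{w:\ Bw+g_\theta k\in\mathcal Q,\ (Bw+g_\theta k)_{J_1}=0\},\\
\Lambda(k)&=\{y\in\Lambda:\ y_i=0\text{ for }i\notin J_2\}.
\end{align*}
So the first line of constraints in \eqref{eq:lift} says that $w\in S(k)$.

For fixed $w$, minimizing $c^\top u$ subject to the second line is an LP. Its dual is $\sup\{y^\top\sigma_k(w):\ y\in\Lambda(k)\}$, which is feasible. The two values therefore agree in $\R\cup\{+\infty\}$, and the minimum is attained when it is finite. Eliminating $u$ thus reduces \eqref{eq:lift} to minimizing $\varphi_k$ on $S(k)$. By Proposition~\ref{prop:dir}, for every $k\in\Omega_a$ the lifted QP is solvable, and all its solutions have $w=\omega(k)$.

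\emph{Step 2: differentiating the lifted QP.} Only finitely many triples $(a,J_1,J_2)$ arise in Step 1. For each of them, apply Proposition~\ref{prop:generic} to \eqref{eq:lift} on the parameter set $\Omega_a$, with $M=[I\ \ 0]$ and $x=\omega$. Let $\mathcal N^\star$ be the union of the resulting null sets and the hyperplanes of Step 1. This null set does not depend on the solver's choices. If $h\notin\mathcal N^\star$ and $\omega$ is differentiable at $h$, then
\begin{equation}\label{eq:final}
\Zl=\partial\omega(h)+O(\delta).
\end{equation}

\emph{Step 3: part (a).} Here $\omega(k)=\partial_\theta z^\star(\theta_0)k$ is linear in $k$. So \eqref{eq:final} is the claim, for every $h\notin\mathcal N^\star$.

\emph{Step 4: part (b).} By Proposition~\ref{prop:dir}, the graph of $\omega$ is defined by a first-order formula in polynomial inequalities. By the Tarski--Seidenberg theorem, $\omega$ is semialgebraic. It is therefore $C^1$ on an open set $U$ with null complement, and \eqref{eq:final} holds on $U\setminus\mathcal N^\star$. Positive homogeneity gives $\partial\omega(h)h=\omega(h)$.

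Suppose that $z^\star$ is Lipschitz near $\theta_0$, and let $\mathcal C$ be its Clarke Jacobian there, a compact convex set. Let $\psi$ be a smooth probability density with compact support in $U$. Integration by parts and dominated convergence give, as $t\downarrow0$,
\[
\int\psi(k)\,\partial_\theta z^\star(\theta_0+tk)\,dk
=-\int\frac{z^\star(\theta_0+tk)-\bar z}{t}\,\nabla\psi(k)^\top dk
\ \longrightarrow\ -\int\omega\,\nabla\psi^\top=\int\psi\,\partial\omega.
\]
For any $\varepsilon>0$, the Jacobians of $z^\star$ at points close enough to $\theta_0$ lie in the convex set $\mathcal C+\varepsilon\mathbb B$. So does the left side for small $t$. Hence $\int\psi\,\partial\omega\in\mathcal C$. Letting $\psi$ concentrate at $h\in U$ gives $\partial\omega(h)\in\mathcal C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:plug}}\label{app:plug}

\begin{proof}
Take $\theta_0=0$. Identity \eqref{eq:tight} holds, since its proof used only differentiability. Put $L=\ker B$ and $r_y(h)=PZh+Gh+\dot B[h]^\top y$. By \eqref{eq:tight}, the vector $w=Zh+x$ solves \eqref{eq:lin} for some $\eta$ exactly when
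\begin{equation}\label{eq:err}
x\in L,\qquad Px+r_y(h)\perp L.
\end{equation}
By (A1) we have $N=\{0\}$, so $P$ is positive definite on $L$. Thus \eqref{eq:err} has a unique solution $x$, which is linear in $h$. Define $Z_0(y)h=Zh+x$. Proposition~\ref{prop:alg} gives $\Zp=Z_0(y)+O(\delta)$. Moreover, $Z_0(y)h=Zh$ if and only if $r_y(h)\perp L$.

\emph{(a)} Let $f(\theta)=P(\theta)z^\star(\theta)+q(\theta)+B(\theta)^\top y$. Then $f(0)=0$ and $f(th)/t\to r_y(h)$. Near $0$ only constraints in $J$ are active, so stationarity gives $f(\theta)\in\range B(\theta)^\top$. Equivalently, $\Pi_{\ker B(\theta)}f(\theta)=0$. Constant rank makes this projector continuous at $0$. Dividing by $t$ at $\theta=th$ and letting $t\to0$ gives $\Pi_Lr_y(h)=0$.

\emph{(b)} We have $r_y(h)-r_{y'}(h)=\dot B[h]^\top(y-y')$ and $L^\perp=\range B^\top$. This proves necessity. For sufficiency, fix $h$. Steps 1 and 2 of Appendix~\ref{app:dir} give a multiplier $y'$ that satisfies \eqref{eq:vi} with $w=Zh\in S(h)$. Since $S(h)+L=S(h)$, we get $r_{y'}(h)\perp L$. The stated condition then gives $r_y(h)\perp L$ for every $y\in\Lambda$.

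\emph{(c)} The construction is modeled on the description of contingent derivatives under canonical perturbations \cite{klatte}. Let $v$ minimize $\tfrac12v^\top Pv+r_y(h)^\top v$ subject to $Bv\in\mathcal Q$ and $(Bv)_i=0$ for all $i\in\mathcal A$ with $y_i>0$. Its multiplier $\eta$ satisfies
\begin{equation}\label{eq:twin}
Pv+r_y(h)+B^\top\eta=0,
\end{equation}
with $\eta_i\ge0$ and $\eta_i(Bv)_i=0$ for all $i\in\mathcal A$ with $y_i=0$. Comparing with \eqref{eq:err} gives $P(x-v)\perp L$. Hence $x^\top Px=x^\top Pv$, and $\|x\|_P\le\|v\|_P$ by Cauchy--Schwarz. It remains to realize $\tilde w=Zh+v$.

Define
\begin{align*}
\tilde e(\theta)&=B(\theta)(\bar z+Z\theta)+\|\theta\|\,(B(\theta)-B)v,\\
\chi(t)&=P(th)(\bar z+t\tilde w)+q(th)+B(th)^\top(y+t\eta),\\
\tilde q(\theta)&=q(\theta)-\chi(h^\top\theta).
\end{align*}
Replace $e,q$ by $\tilde e,\tilde q$, and leave the constraints outside $J$ unchanged. The new data are differentiable near $0$. By \eqref{eq:tight}, $\tilde e$ and $e$ have the same value and derivative at $0$. We have $\chi(0)=0$, and $\chi'(0)=0$ by \eqref{eq:twin}, so the same holds for $\tilde q$ and $q$.

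The point $\tilde z(\theta)=\bar z+Z\theta+\|\theta\|v$ satisfies $B(\theta)\tilde z(\theta)-\tilde e(\theta)=\|\theta\|Bv\in\mathcal Q$. It is therefore feasible for small $\theta$. At $\theta=th$ with small $t>0$, it equals $\bar z+t\tilde w$. The multiplier $y+t\eta$ is then nonnegative on $\mathcal A$ and complementary to $tBv$, and stationarity holds by the definition of $\chi$. So $\bar z+t\tilde w$ solves the modified QP. It is the unique solution because $P(th)\succ0$.
\end{proof}

\end{document}
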